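# The computational price of left truncation for the conditional hazard function in the ordered single functional index model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study polynomial-time estimation of the conditional hazard function of a lifetime given a bounded Hilbert-valued covariate. The lifetime is left truncated by an independent entry time with distribution function $G$. The hazard is bounded, $a$-Hölder in an unknown single index and $b$-Hölder in time, with $a,b\le1$, and the lifetimes are stochastically ordered along the index. Errors are measured in mean square over the covariate, uniformly on a time interval before which a positive fraction of the subjects has entered. We construct a polynomial-time estimator which, without knowing $G$, attains up to logarithms the rate $h_n^b$, where $h_n$ balances $nh^{2+2b+2b/a}$ and $\int_h^1dy/G(y)$. If learning with errors is hard, no polynomial-time estimator improves on this by a power of $n$. The unrestricted minimax rate is faster and does not depend on $G$. An additional untruncated sample of covariates, without lifetimes, restores the polynomial-time rate of complete data.

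*2020 Mathematics Subject Classification.* Primary 62G05, 62N02; Secondary 62R10, 68Q17.

*Keywords.* Conditional hazard function, Functional single index model, Learning with errors, Stochastic order, Truncated data.

## 1. Introduction

Nonparametric methods for functional data converge slowly, because small balls in a function space carry very little probability [11]. The single functional index model of Ferraty *et al.* [9] avoids this by letting the curve $X$ act through one projection $\langle\theta,X\rangle$. Aït-Saïdi *et al.* [1] selected $\theta$ by cross-validation, and Chen *et al.* [5] obtained polynomial rates by least squares. Both criteria are nonconvex in $\theta$.

Hazard estimation with a functional covariate goes back to Ferraty *et al.* [10]. Mekkaoui *et al.* [18] treated the single index model under random left truncation. They weighted a kernel estimator by the Lynden-Bell estimator [17] of the entry law $G$, and gave almost complete rates, uniformly over index sets of controlled entropy. They require $G$ to be bounded below on the support of the lifetime, which is stronger than Woodroofe's condition $\int dF/G<\infty$ [21, 26]. Their theorems do not provide an index, and their simulations use a principal component in its place.

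This paper asks what accuracy can actually be computed when the index is unknown, and how truncation affects it. Some shape restriction is needed, since learning a periodic link is as hard as lattice problems (Song *et al.* [20]). We assume that a larger index means a stochastically shorter life. This is the distributional index model of Henzi *et al.* [13], and it allows the hazard itself to oscillate in the index.

Under the boundedness and Hölder conditions of Section 3 and the learning with errors (LWE) assumption, we find the best polynomial-time rate, up to a factor $n^{o(1)}$, as a function of $G$. For Lipschitz hazards the rates are as follows, up to such factors.

| Entry law near $0$ | All estimators | Polynomial time | Polynomial time, with untruncated curves |
|---|---|---|---|
| complete data, or $G(y)\asymp y^\kappa$, $\kappa\le1$ | $n^{-1/5}$ | $n^{-1/6}$ | $n^{-1/6}$ |
| $G(y)\asymp y^\kappa$, $\kappa>1$ | $n^{-1/5}$ | $n^{-1/(5+\kappa)}$ | $n^{-1/6}$ |
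| $G(y)=O(y^\kappa)$ for all $\kappa$ | $n^{-1/5}$ | no polynomial rate | $n^{-1/6}$ |

In every row, a fixed fraction of the sample is at risk at the times where the hazard is estimated. Early failures therefore do not affect the minimax rate. They matter for computation because only the hazard accumulated *from time zero* is monotone in the index.

The closest earlier work is of three kinds.

- In finite dimension, Balabdaoui *et al.* [3] studied least squares in the ordered model with complete data. Wang and Chiang [25] gave a rank estimator for single index hazards under truncation. Efficient algorithms for other truncated survival models appear in [28].
- Monotone single index regression can be learned in polynomial time [14, 15, 16]. Under heavy truncation, however, weights of moderate variance leave a bias in the labels. Proposition 3.4 tolerates such a bias at a cost linear in its size. It is related to results for halfspaces and generalized linear models with Massart noise [4, 6].
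- Gaps between statistical and computational rates are known for Gaussian single index models in restricted models of computation [7]. LWE has been used to exclude efficient learning in [8, 20].

To our knowledge, none of these works gives a polynomial-time rate for the present problem or relates computational difficulty to the entry law. Our algorithm borrows from defensive forecasting [24], matrix exponential weights [22] and online matrix prediction [12]. Encoding a lattice problem in a cosine is the idea of [20].

Section 2 describes the model and the estimator. Section 3 contains the upper bounds and Section 4 the matching lower bounds. The technical proofs are collected in Section 5.

## 2. Model, notations and estimators

Let $\mathcal H$ be an infinite-dimensional separable real Hilbert space. A subject has a covariate $X\in\mathcal H$ with law $P_X$, a lifetime $Y\ge0$, and an entry time $T\in[0,1]$ with distribution function $G$. The data are $n$ independent draws of $(X,Y,T)$ from $\mathbb P^*=\mathbb P(\,\cdot\mid T\le Y)$. Complete data correspond to $T=0$. Put $\mu=\mathbb P(T\le Y)$ and $\mu(x)=\mathbb P(T\le Y\mid X=x)$.

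For $y\in[0,1]$, the conditional hazard and distribution functions are
$$\lambda(y|x)=g(y,\langle\theta,x\rangle),\qquad \mathbb P(Y\le y\mid X)=F(y,U),$$
where $U=\langle\theta,X\rangle$ and $F(y,u)=1-\exp(-\int_0^yg(s,u)\,ds)$. We estimate $\lambda$ on $[1/2,1]$. Writing $\|\cdot\|_2$ for the norm of $L^2(P_X)$, we use the losses
$$\mathcal L(\hat\lambda)=\sup_{1/2\le y\le1}\|\hat\lambda(y|\cdot)-\lambda(y|\cdot)\|_2,\qquad \mathcal L_1(\hat\lambda)=2\int_{1/2}^1\!\int|\hat\lambda-\lambda|\,dP_X\,dy\le\mathcal L(\hat\lambda).$$

The constants $a,b\in(0,1]$ and $M\ge1$ of assumption (A2) below are regarded as known. Define
$$\nu=2+2b+\frac{2b}a,\qquad \mathcal I(h)=\int_h^1\frac{dy}{G(y)},\qquad h_n=\inf\{h\in(0,1]:nh^\nu\ge\mathcal I(h)\}.\tag{1}$$
Let $L=\lceil\log_2n\rceil$. The letters $c,C$ denote positive constants depending only on $a,b,M$ and $G(1/4)$. We write $A\lesssim B$ for $A\le CL^CB$, and always take $n$ large. A *dyadic number* is one of $1,1/2,1/4,\dots$. Since $\mathcal I(h)\ge1-h$, we have $h_n\ge cn^{-1/\nu}$.

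Fix an orthonormal basis of $\mathcal H$. An estimator is *polynomial-time* if a randomized algorithm, reading binary digits of the data and of $(y,x)$, returns $\hat\lambda(y|x)$ in time polynomial in $n$ and $d_0$ whenever the curves lie in the span of the first $d_0$ basis vectors. The estimator below uses the curves only through their inner products.

Multiplying $n$ by a constant changes $h_n$ by a bounded factor. We may therefore describe the estimator with three independent samples of size $n$, one for each step.

**Step 1: bandwidth and weights.** Put
$$\hat G(y)=\frac1n\sum_{i=1}^n\mathbf 1\{T_i\le y,\ Y_i\ge1\}.$$
Let $h$ be the smallest dyadic number such that $h\le L^{-3}$ and
$$\hat G(s)\ge \frac{s}{Lnh^\nu}\quad\text{for all dyadic }s\in[h,1].\tag{2}$$
If there is none, return $\hat\lambda=0$. Otherwise let $\delta$ be the dyadic number in $[L^2h^{1+b},2L^2h^{1+b})$, and put
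$$\gamma=h^{b/a},\qquad V=n\delta^2\gamma^2.$$
For each *grid time* $y\in\{\frac12+h,\frac12+2h,\dots,1\}$, let
$$\mathcal T_y=\{y\}\cup\{y-s:\ s\text{ dyadic},\ h\le s\le1/4\}.$$
Attach to an observation the weight and label
$$W=\frac{\psi(Y)}{\hat G(Y)},\qquad Z=\frac1{|\mathcal T_y|}\sum_{y'\in\mathcal T_y}\mathbf 1\{Y\le y'\},\tag{3}$$
where $\psi=\mathbf 1_{[h,\infty)}+\mathbf 1_{[h,2h)}$ and $0/0=0$. Thus failures before $h$ are discarded, and those in $[h,2h)$ are counted twice.

**Step 2: a risk score for the grid time $y$.** The *levels* are the multiples of $2^{-L}$ in $[0,1)$. The *cells* are the intervals $J=[p_J,p_J+\delta)\subset[0,1)$, with $p_J$ a multiple of $\delta$. Let
$$\Phi(x,p)=(L+2)^{-1/2}\big(x,\ (\mathbf 1\{p\in E\})_E\big),$$
where $E$ ranges over the half-open dyadic subintervals of $[0,1)$ of length at least $2^{-L}$. Then $\|\Phi(x,p)\|\le1$ for $\|x\|\le1$.

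The second sample is processed in rounds $i=1,\dots,n$, and round $i$ produces a level $p_i$. Put $N_k=2^k\lceil n\gamma\rceil$. Let $k_i(p)$ be the least $k\ge0$ such that fewer than $N_k$ of $p_1,\dots,p_{i-1}$ lie in the cell of $p$. We call $k_i(p_i)\in\{0,\dots,L\}$ the *class* of round $i$.

Write $\Phi_i=\Phi(X_i,p_i)$ and $r_i=W_i(Z_i-p_i)$. For $\eta\in\{\pm2^{-j}\delta/V:1\le j\le L\}$, define
$$S_i^{k,\eta}=\sum_{j\le i\text{ of class }k}\log(1+\eta r_j)\,\Phi_j\otimes\Phi_j,$$
$$Q_i(x,p)=\sum_\eta\eta\,\big\langle\Phi(x,p),\ \exp\big(S_{i-1}^{k_i(p),\eta}\big)\Phi(x,p)\big\rangle .$$
The level $p_i$ is drawn from $\pi_i(\cdot|X_i)$, where $\pi_i(\cdot|x)$ is the following law.

- If $Q_i(x,0)\le0$, it is the point mass at $0$.
- If $Q_i(x,\cdot)$ is positive at all levels, it is the point mass at the top level.
- Otherwise it is carried by the first level where $Q_i(x,\cdot)\le0$ and the preceding level, and gives $Q_i(x,\cdot)$ mean zero.

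The score is $\hat p(x)=n^{-1}\sum_i\sum_pp\,\pi_i(p|x)$.

**Step 3: the hazard.** Let $\mathcal F$ consist of the functions of $x$ that depend only on the cell of $\hat p(x)$ and take values in $\{0,M/n,\dots,M\}$. Using the third sample, let $\hat f_y$ minimize over $\mathcal F$
$$\sum_{i=1}^n\mathbf 1\{T_i\le y-h\le Y_i\}\big(h^{-1}\mathbf 1\{Y_i\le y\}-f(X_i)\big)^2.\tag{4}$$
For $y'\in[1/2,1]$ set $\hat\lambda(y'|\cdot)=\hat f_y$, where $y$ is the first grid time with $y\ge y'$.

## 3. Main results and assumptions

### 3.1. Almost complete convergence in polynomial time

We use the following conditions.

**(A1)** $\|X\|\le1$, $\|\theta\|\le1$, $T$ is independent of $(X,Y)$, and $G(1/4)>0$.

**(A2)** On $[0,1]\times[-1,1]$ we have $0\le g\le M$ and
$$|g(y,u)-g(y',u')|\le M(|u-u'|^a+|y-y'|^b).$$

**(A3)** For every $y\in[0,1]$, the function $u\mapsto F(y,u)$ is nondecreasing.

For a given $G$, let $\mathcal M(G)$ be the set of models satisfying (A1)–(A3).

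**Remark 3.1.** There is no small-ball or entropy condition. Assumption (A3) holds in every transformation model $H(Y)=-U+\varepsilon$ with $H$ increasing and $\varepsilon$ independent of $X$. This includes the Cox, proportional odds and accelerated failure time models. By (A1) and (A2), $\mu(x)\ge e^{-M}$. Hence the observed law of $X$ has a density between $c$ and $C$ with respect to $P_X$.

**Theorem 3.2.** *The estimator of Section 2 is polynomial-time. Under (A1)–(A3),*
$$\mathbb P^*\big(\mathcal L(\hat\lambda)>C(\log n)^Ch_n^b\big)\le Cn^{-2}.$$
*In particular, $\mathcal L(\hat\lambda)=O_{a.co.}\big((\log n)^Ch_n^b\big)$.*

The theorem rests on four intermediate results, proved in Section 5. For a grid time $y$ and $u\in[-1,1]$, put
$$m_y(u)=|\mathcal T_y|^{-1}\sum_{y'\in\mathcal T_y}F(y',u).$$
Extend $m_y$ linearly on $[-2,-1]$ and $[1,2]$, so that $m_y(-2)=0$ and $m_y(2)=1$. Set $g(y,u)=g(y,\pm1)$ for $\pm u\ge1$.

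Let $m$ be continuous and nondecreasing from $[-2,2]$ onto $[0,1]$. We say that a triple $(X,W,Z)$ satisfies *condition* (R) *with link* $m$ if $0\le Z\le1$, $0\le W\le V/\delta$ and, under the law of the triple,
$$c\le E[W|X]\le C,\qquad E[W^2|X]\le V,\qquad\left|\frac{E[WZ|X]}{E[W|X]}-m(U)\right|\le\delta .$$

**Lemma 3.3.** *Assume (A1)–(A3) and $h_n\le L^{-3}/4$. With probability at least $1-n^{-2}$, the first sample is such that $h$ exists, $h\le4h_n$, and for every grid time $y$ the triple given by (3) satisfies (R) with link $m_y$ under $\mathbb P^*$.*

**Proposition 3.4.** *Let $\delta$ be dyadic, $0<\gamma\le1$ and $V=n\delta^2\gamma^2\ge1$. Run Step 2 on $n$ independent copies of a triple satisfying (R) with link $m$, where $\|X\|\le1$ and $\|\theta\|\le1$. Put*
$$\ell(u,p)=\operatorname{dist}\big(p,\ [m(u-\gamma),m(u+\gamma)]\big).$$
*Then, with probability at least $1-2n^{-4}$, the mean of $\ell(U,\hat p(X))$ over a new copy of $X$ is $\lesssim\delta$.*

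**Lemma 3.5.** *Under (A2) and (A3), for all $u,u'\in[-2,2]$,*
$$|g(y,u)-g(y,u')|\lesssim\big(|m_y(u)-m_y(u')|+\delta\big)^{b/(1+b)}.$$

**Lemma 3.6.** *Assume (A1) and (A2). Let $h\le1/4$ be dyadic, and let $\mathcal F$ be any finite class of functions into $[0,M]$, both independent of the third sample. With probability at least $1-n^{-4}$, the minimizer of (4) satisfies*
$$\sup_{y-h\le y'\le y}\|\hat f_y-\lambda(y'|\cdot)\|_2^2\le C\Big(\min_{f\in\mathcal F}\|f-\lambda(y|\cdot)\|_2^2+h^{2b}+\frac{\log(n|\mathcal F|)}{nh}\Big).$$

*Proof of Theorem 3.2.* If $h_n>L^{-3}/4$, the bound follows from $\mathcal L\le M$. Otherwise we work on the event of Lemma 3.3. Taking $s=1$ in (2) gives $nh^\nu\ge1/L$. Hence $V\ge1$ and there are at most $n$ grid times. With probability $1-O(n^{-3})$, Proposition 3.4 and Lemma 3.6 then apply at all of them.

Fix $y$. For each cell $J$, choose $u_J$ with $m_y(u_J)=p_J$. Let $J(x)$ be the cell of $\hat p(x)$, and write $\ell=\ell(U,\hat p(X))$. Some $u'$ within $\gamma$ of $U$ satisfies $|m_y(u')-\hat p(X)|=\ell$. By (A2) and Lemma 3.5,
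$$|g(y,U)-g(y,u_{J(X)})|\lesssim\gamma^a+(\ell+2\delta)^{b/(1+b)}.$$
Since $2b/(1+b)\le1$, Jensen's inequality and Proposition 3.4 give
$$\min_{f\in\mathcal F}\|f-\lambda(y|\cdot)\|_2\lesssim\gamma^a+\delta^{b/(1+b)}+n^{-1}\lesssim h^b.$$
Moreover $\log|\mathcal F|\lesssim1/\delta$, and $1/(nh\delta)\lesssim h^{2b}$ because $\nu\ge2+3b$. Lemma 3.6 now yields $\mathcal L(\hat\lambda)\lesssim h^b\le(4h_n)^b$.

It remains to consider the running time. Each $S_i^{k,\eta}$ has norm at most $n$. Thus $Q_i(x,p)$ is obtained within $2^{-L}$ from $O(n)$ terms of the exponential series. These are computed from the Gram matrix of $\Phi(x,p),\Phi_1,\dots,\Phi_{i-1}$, with polynomially many digits. The proof of Lemma 5.1 allows this error. The criterion (4) is minimized cell by cell. Finally, $Y$ has a bounded density on $[0,1]$, so $O(L)$ digits decide all comparisons between times from different subjects, outside an event of probability $O(n^{-2})$. □

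### 3.2. Two settings in which the entry law does not affect the rate

A *reference sample* consists of $n$ further independent curves with law $P_X$, without lifetimes.

**Theorem 3.7.** *Under (A1)–(A3), a polynomial-time estimator using a reference sample satisfies $\mathcal L(\hat\lambda)\lesssim n^{-b/\nu}$ with probability at least $1-Cn^{-2}$.*

*Proof.* Take $h$ dyadic in $[n^{-1/\nu},2n^{-1/\nu})$, and define $\delta,\gamma,V$ as before. Toss a fair coin in each round of Step 2. On heads, use a reference curve with $W=Z=1$. On tails, use a truncated observation with
$$Z=0,\qquad W=|\mathcal T_y|^{-1}\sum_{y'\in\mathcal T_y}\mathbf 1\{T\le y'\le Y\}.$$
Put $\sigma(u)=(\mu|\mathcal T_y|)^{-1}\sum_{y'\in\mathcal T_y}G(y')(1-F(y',u))\le e^M$. Then
$$E[W|X]=\frac{1+\sigma(U)}{1+\mu(X)/\mu},\qquad\frac{E[WZ|X]}{E[W|X]}=\frac1{1+\sigma(U)}.$$
So (R) holds with the link $m=1/(1+\sigma)$, extended as before.

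Every $y'\in\mathcal T_y$ is at least $1/4$. Therefore $m(u)-m(u')\ge c\,(m_y(u)-m_y(u'))$ for $-1\le u'\le u\le1$. Clipping $u$ and $u'$ to $[-1,1]$ shows that Lemma 3.5 holds with $m$ in place of $m_y$. The rest of the proof of Theorem 3.2 is unchanged. □

The next result is a benchmark, obtained in Section 5 by standard arguments.

**Proposition 3.8.** *For every $G$ with $G(1/4)>0$, the infimum being over all estimators,*
$$cn^{-b/(\nu-1)}\le\inf_{\hat\lambda}\sup_{\mathcal M(G)}\mathbb E^*\mathcal L(\hat\lambda)\lesssim n^{-b/(\nu-1)}.$$

## 4. Optimality among polynomial-time estimators

The lower bounds require one further assumption.

**(H)** For every $A>0$ and all large $D$, there are a polynomially bounded modulus $q=q(D)\ge D^A$, a law for a secret $\mathbf s\in\{-D,\dots,D\}^D$, and a law for errors $e_i\in\{-D,\dots,D\}$, with the following property. Let the $\alpha_i$ be uniform on $\mathbb Z_q^D$, with all variables independent. Then every family of circuits of size polynomial in $D$ distinguishes the pairs
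$$(\alpha_i,\ \langle\alpha_i,\mathbf s\rangle+e_i\bmod q)$$
from independent uniform pairs with advantage tending to zero.

This follows from the standard non-uniform decisional LWE assumption, with polynomial modulus and errors of order $\sqrt D$. Regev [19] related LWE to worst-case lattice problems by a quantum reduction. The secret may be taken short by [2].

**Theorem 4.1.** *Assume (H). Fix $G$ with $G(1/4)>0$, which may be known to the estimator, and fix $\beta>0$.*

*(i) Every polynomial-time estimator satisfies, for all large $n$,*
$$\sup_{\mathcal M(G)}\mathbb E^*\mathcal L_1(\hat\lambda)\ge n^{-\beta}h_n^b.$$

*(ii) If the estimator also uses a reference sample, the same holds with $n^{-b/\nu}$ in place of $h_n^b$.*

Combining this with Theorem 3.2 and evaluating (1) gives the following.

**Corollary 4.2.** *Assume (H) and $G(1/4)>0$. For either loss, the best polynomial-time rate over $\mathcal M(G)$ is $h_n^bn^{o(1)}$. In particular:*

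1. *If $\int_0^1dy/G(y)<\infty$, its exponent is $b/\nu$, as for complete data.*
2. *If $G(y)\asymp y^\kappa$ near $0$, its exponent is $b/(\nu+(\kappa-1)_+)$.*
3. *If $G(y)=O(y^\kappa)$ for every $\kappa$, no polynomial-time estimator attains a polynomial rate.*

For hazards bounded away from zero, the condition in the first item is Woodroofe's.

To prove the theorem, we use a late hazard that oscillates in the index, preceded by an early hazard that increases just enough to restore (A3). The covariates are spread over many orthogonal blocks. Within a single block, too few early failures are observed to reveal the early term.

Assume $\beta<1$. In case (i) put $h_*=h_n$ and $\iota=1$. In case (ii) put $h_*=n^{-1/\nu}$ and $\iota=0$. In this construction, $h$ is the dyadic number in $(h_*/8,h_*/4]$, and
$$D=\lfloor n^{\beta/5}\rfloor,\qquad K=D(D+1)^2,\qquad d=\lfloor h^{-2b/a}\rfloor,\qquad\epsilon=h^b/D^4.$$
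Then $d\le Cn$ and $\epsilon K\le4h^b/D$. Choose $A$ in (H) so that $q\ge n^4$.

In case (ii) let $t=1/2$. In case (i) we have $2h<h_n$, so $\mathcal I(2h)>nh^\nu$. Since $\int_{2h}^1dy/y\le L$, some $y\in[2h,1]$ satisfies $G(y)/y\le L/(nh^\nu)$. Let $t$ be half of this $y$, so that
$$h\le t\le1/2,\qquad G(t)/t\le2L/(nh^\nu).\tag{5}$$

Let $v$ denote $K\sqrt d\,u$ clipped to $[-K,K]$. For all $y\ge0$, define
$$g(y,u)=\frac12+\frac{4\epsilon h}t\Big(1-\frac yt\Big)_+v+\epsilon\sin\Big(\frac{2\pi y}h\Big)\cos(2\pi v)\,\mathbf 1_{[1/2,1]}(y).\tag{6}$$
We call the second term the *ramp*. Its integral over time is $2\epsilon hv$.

Split the first $d(D+1)$ coordinates of $\mathcal H$ into $d$ blocks. Let $P_0$ be the law of the vector that equals $\xi/(D+1)$ in a uniformly chosen block and zero elsewhere, with $\xi$ uniform on $\{0,1/q,\dots,(q-1)/q\}^{D+1}$. Given secrets $\mathbf s_1,\dots,\mathbf s_d$, let block $j$ of $\theta$ be $(D+1)(-\mathbf s_j,1)/(K\sqrt d)$. On block $j$ we then have
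$$v=\langle(-\mathbf s_j,1),\xi\rangle .$$
Finally, let $P_X$ have density proportional to $e^{2\iota\epsilon hv}$ with respect to $P_0$.

**Lemma 4.3.** *For large $n$ and all secrets, this model belongs to $\mathcal M(G)$.*

**Lemma 4.4.** *Let $\mathbb P_j^*$ be the observed law obtained by deleting the ramp and the factor $e^{2\iota\epsilon hv}$ on block $j$ only. The total variation distance between the $n$-fold products of $\mathbb P^*$ and $\mathbb P_j^*$ tends to zero, uniformly in $j$ and the secrets.*

*Proof of Theorem 4.1.* Suppose that, for infinitely many $n$, the maximal risk is below $n^{-\beta}h_*^b\le8\epsilon/D$. We construct a test that contradicts (H), using $n^2+1$ input pairs.

*The test.* Choose a block $j$ uniformly, and draw independent secrets for all other blocks. To convert an input pair $(\alpha,\alpha')$ into a covariate in block $j$, draw $z$ uniformly from $\mathbb Z_q$ and put
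$$\xi=(\alpha,\ \alpha'+z\bmod q)/q.$$
Associate with this covariate the hazard
$$\lambda_z(y)=\tfrac12+\epsilon\sin(2\pi y/h)\cos(2\pi z/q)\,\mathbf 1_{[1/2,1]}(y).$$

Make $n^2$ trials. Each trial chooses a uniform block and an entry time $T\sim G$.

- Outside block $j$, draw $\xi$ uniformly and $Y$ with hazard (6). Keep the subject with probability $\mathbf 1\{T\le Y\}e^{2\iota\epsilon hv-1}$.
- In block $j$, convert a new input pair and draw $Y$ with hazard $\lambda_z$. Keep the subject with probability $\mathbf 1\{T\le Y\}e^{-1}$.

Each trial succeeds with probability at least $c$, so $n$ subjects are obtained with probability $1-o(1)$. Reject if they are not. Otherwise give the first $n$ to the estimator, together with a sample from $P_0$ in case (ii). Convert the last input pair into a covariate $x$ with shift $z$, and draw $y$ uniformly from $[1/2,1]$. Accept if
$$|\hat\lambda(y|x)-\lambda_z(y)|\le\epsilon/100 .$$

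*LWE input.* Let $\mathbf s_j$ be the secret of the input. Each converted $\xi$ is uniform, and $v\equiv(z+e)/q\pmod1$, where $e$ is the error of the pair. Hence $\lambda_z$ differs from (6) without its ramp by at most $2\pi\epsilon D/q$, and only on $[1/2,1]$. Over all trials, this costs $O(n^2D/q)=o(1)$ in total variation.

By Lemma 4.4, we may therefore replace the simulated sample by a sample from $\mathbb P^*$, at a total cost $o(1)$. The $d$ secrets are i.i.d., so they and this sample are independent of $j$. Given them, $x$ has law $P_0\le CP_X$. Markov's inequality shows that $|\hat\lambda(y|x)-\lambda(y|x)|>\epsilon/200$ has probability $O(1/D)$. The ramp vanishes at $y$, so the test accepts with probability $1-o(1)$.

*Uniform input.* Now the last shift $z$ is independent of $(y,\hat\lambda(y|x))$. The event $|\sin(2\pi y/h)|<1/2$ has probability $1/3$. Outside it, acceptance confines $\cos(2\pi z/q)$ to an interval of length $1/25$. The acceptance probability is thus at most
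$$\tfrac13+\pi^{-1}\arccos(24/25)+O(1/q)<\tfrac12.$$

*Size of the test.* The curves have $d(D+1)\le n^2$ rational coordinates. Lifetimes are generated by inverting explicit cumulative hazards whose derivatives lie in $[1/4,1]$. Polynomial precision therefore gives all digits read by the estimator, and decides which subjects are kept, with error probability $o(1)$. The auxiliary randomness, including the entry times, is independent of the input and can be fixed by averaging.

For infinitely many $D$, we obtain circuits of polynomial size with advantage at least $1/3$. This contradicts (H). □

## 5. Proofs of technical lemmas

We begin with the property of Step 2 on which Proposition 3.4 rests. In the setting of that proposition, write
$$\omega(x)=E[W|X=x],\qquad\tilde m(x)=E[WZ|X=x]/\omega(x)\in[0,1].$$
Given the earlier rounds, $X_i$ and $p_i$, the residual $r_i$ has mean $\bar r_i=\omega(X_i)(\tilde m(X_i)-p_i)$ and second moment at most $V$. Also $|\eta r_i|\le1/2$. Let $I_k$ be the set of rounds of class $k$.

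**Lemma 5.1.** *With probability at least $1-n^{-4}$, simultaneously for all $k$ and all vectors $\mathbf v,\mathbf v'$ of norm at most one,*
$$\sum_{i\in I_k}\bar r_i\langle\mathbf v,\Phi_i\rangle\langle\mathbf v',\Phi_i\rangle\lesssim\sqrt{V\Sigma}+\frac V\delta,\qquad\text{where }\ \Sigma=\sum_{i\in I_k}\big(\langle\mathbf v,\Phi_i\rangle^2+\langle\mathbf v',\Phi_i\rangle^2\big).$$

*Proof.* For a self-adjoint operator $S$ of rank at most $n$, put $\Psi(S)=\operatorname{tr}(e^S-\mathrm{Id})+n+1$. Then $\Psi(S)\ge\max(1,\|e^S\|)$. If $\|\Phi\|\le1$, convexity of the exponential gives $e^{z\Phi\otimes\Phi}\preceq\mathrm{Id}+(e^z-1)\Phi\otimes\Phi$ for real $z$. Apply the Golden–Thompson inequality $\operatorname{tr}e^{S+S'}\le\operatorname{tr}(e^Se^{S'})$ on a finite-dimensional space containing $\Phi$ and the range of $S$. This yields
$$\Psi(S+z\,\Phi\otimes\Phi)-\Psi(S)\le(e^z-1)\langle\Phi,e^S\Phi\rangle.\tag{7}$$

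Let $\Psi_i=\sum_{k,\eta}\Psi(S_i^{k,\eta})$. By (7), $\Psi_i-\Psi_{i-1}\le r_iQ_i(X_i,p_i)$. In each of the three cases defining $\pi_i$,
$$\sum_p\pi_i(p|x)\,(\tilde m(x)-p)\,Q_i(x,p)\le2^{-L}\max_p|Q_i(x,p)|\le2^{-L}\Psi_{i-1}.$$
If $Q_i$ and $\pi_i$ are computed with absolute error $2^{-L}$, the bound becomes $C2^{-L}\Psi_{i-1}$. In either case,
$$E\Psi_n\le(1+C/n)^n\Psi_0\le CL^2n.$$

Next put $z_i=\eta\bar r_i-2\eta^2V$ and
$$\tilde S^{k,\eta}=\sum_{i\in I_k}\big(z_i-\log(1+\eta r_i)\big)\Phi_i\otimes\Phi_i .$$
For $x\ge-1/2$ we have $(1+x)^{-1}\le1-x+2x^2$. So the conditional mean of $e^{z_i}/(1+\eta r_i)$ is at most $e^{z_i}(1-z_i)\le1$. Applying (7) round by round gives $E\Psi(\tilde S^{k,\eta})\le n+1$.

By Markov's inequality, with probability at least $1-n^{-4}$, all eigenvalues of all $S_n^{k,\eta}$ and $\tilde S^{k,\eta}$ are at most $CL$. Adding the two operators gives, for every vector $\mathbf w$,
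$$\sum_{i\in I_k}(\eta\bar r_i-2\eta^2V)\langle\mathbf w,\Phi_i\rangle^2\le CL\|\mathbf w\|^2.$$
For $\eta>0$, add the inequalities for $(\eta,\mathbf v+\mathbf v')$ and $(-\eta,\mathbf v-\mathbf v')$. The sum in the lemma is then at most $\eta V\Sigma+CL/\eta$.

Take the largest available $\eta\le(V\Sigma)^{-1/2}$. A positive one exists because $\Sigma\le2n$ and $V\ge1$, and it is at least $\frac12\min\{(V\Sigma)^{-1/2},\delta/V\}$. □

*Proof of Proposition 3.4.* We shall use $\sqrt{Vn}=n\delta\gamma$ and $V/\delta=n\delta\gamma^2$. Note also that $n\gamma\ge1$ and $n\delta\ge1$.

For each cell $J$, write
$$m^{-1}([p_J-2\delta,\,p_J+3\delta])=[c_J-w_J,\,c_J+w_J].$$
These intervals are nonempty, and $c_J$ is nondecreasing in $p_J$. Each point of $[-2,2]$ lies in at most six of them, so $\sum_Jw_J\le12$. Let $J_i$ be the cell of $p_i$, and put
$$A_i=U_i-c_{J_i},\qquad w_i=w_{J_i},\qquad\Delta_i=|m(U_i)-p_i|,\qquad\ell_i=\ell(U_i,p_i)\le\Delta_i.$$

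Call round $i$ *far* if $|A_i|>w_i$, and *near* otherwise. In a far round, $\Delta_i\ge2\delta$ and $m(U_i)-p_i$ has the sign of $A_i$. In a near round, $\Delta_i\le3\delta$. Condition (R) therefore gives
$$\bar r_iA_i\ge c\Delta_i|A_i|\quad\text{(far)},\qquad\bar r_iA_i\ge-C\delta w_i\quad\text{(near)}.\tag{8}$$
If $\ell_i>3\delta$, then $m(U_i+\gamma)<p_{J_i}-2\delta$ or $m(U_i-\gamma)>p_{J_i}+3\delta$. Hence
$$\ell_i>3\delta\ \Longrightarrow\ |A_i|>w_i+\gamma.\tag{9}$$

The step function equal to $c_J$ on $J$ is a constant in $[-2,2]$ plus a combination of indicators of intervals $[p_J,1)$, with total weight at most $4$. Each such interval is a disjoint union of at most $L$ dyadic intervals. Thus $A_i=\langle\mathbf v,\Phi_i\rangle$ for a fixed vector $\mathbf v$ of norm at most $CL$. The constant function $1$ has a representation of the same kind.

*First application of Lemma 5.1.* With these two vectors and $\Sigma\le2n$, we get $\sum_{I_k}\bar r_iA_i\lesssim n\delta\gamma\le\delta N_k$. Each cell receives at most $N_k$ rounds of class $k$, so $\sum_{I_k}w_i\le12N_k$. By (8),
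$$\sum_{i\in I_k\text{ far}}\Delta_i|A_i|\lesssim\delta N_k.\tag{10}$$
Far rounds have $\Delta_i\ge2\delta$, near rounds have $|A_i|\le w_i$, and always $|A_i|\le3$. It follows that
$$\sum_{i\in I_k}A_i^2\lesssim N_k.\tag{11}$$
For $k=0$ we have $N_0\le2n\gamma$, so (9) and (10) already give
$$\sum_{i\in I_k}\ell_i\mathbf 1\{\ell_i>3\delta\}\lesssim n\delta.\tag{12}$$

*Second application.* Let $k\ge1$. A cell occurring in class $k$ has been visited at least $N_k/2$ times, so there are at most $2n/N_k$ such cells. Put $B_i=\gamma/(\gamma+w_i)$. Using only the coordinates of $\Phi$ that correspond to these cells, we can write $B_i=\langle\mathbf v',\Phi_i\rangle$ for $i\in I_k$, with
$$\|\mathbf v'\|^2\le R_k^2:=2(L+2)n/N_k.$$
This vector depends on the data, which Lemma 5.1 permits. Since $\sum_{I_k}(B_i/R_k)^2\le N_k$, the lemma and (11) give
$$\sum_{i\in I_k}\bar r_iA_iB_i\lesssim R_k\big(\sqrt{VN_k}+V/\delta\big)\lesssim\sqrt{Vn}+\gamma^{-1/2}V/\delta\le2n\delta\gamma.$$
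By (8), each near round contributes at least $-C\delta\gamma$, and each far round contributes a nonnegative amount. By (9), a round with $\ell_i>3\delta$ contributes at least $c\gamma\ell_i$. So (12) holds for every $k$. Summing over the classes gives $\sum_i\ell_i\lesssim n\delta$.

*Passage to a new covariate.* Let $\bar\ell_i$ be the conditional mean of $\ell_i$ given the earlier rounds. Since $0\le\ell_i\le1$, the process $\exp\sum_{j\le i}(\bar\ell_j/2-\ell_j)$ is a supermartingale. Hence, with probability at least $1-n^{-4}$,
$$\sum_i\bar\ell_i\le2\sum_i\ell_i+8\log n.$$
Finally, $\ell(u,\cdot)$ is convex. The mean of $\ell(U,\hat p(X))$ is therefore at most $n^{-1}\sum_i\bar\ell_i\lesssim\delta$. □

*Proof of Lemma 3.3.* We have $\mathbb E^*\hat G=\rho G$, where $\rho=\mathbb P(Y\ge1)/\mu\in[e^{-M},1]$. After the quantile transformation, apply Bernstein's inequality at the points $j/n$ and use monotonicity. With probability at least $1-n^{-2}$, for all $y$,
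$$|\hat G(y)-\rho G(y)|\le C\big(\sqrt{LG(y)/n}+L/n\big).\tag{13}$$

Let $h'$ be the dyadic number in $(2h_n,4h_n]$. For dyadic $s\ge h'$,
$$\frac{s}{2G(s)}\le\mathcal I(h'/2)\le nh'^{\,\nu}.$$
In particular $G(s)\ge L^3/(2n)$, so (13) gives $\hat G(s)\ge\rho G(s)/2$. Thus $h'$ satisfies (2). Hence $h$ exists and $h\le4h_n$.

By (2), $\hat G(y)\ge y/(2Lnh^\nu)$ on $[h,1]$, and $\hat G(h)\ge L^2/n$. Together with (13), this shows that for $y\ge h$,
$$|\rho G(y)/\hat G(y)-1|\le C\sqrt{L/(n\hat G(y))}\le1/2.\tag{14}$$
The conditional density of $Y$ is at most $M$ on $[0,1]$, and $V\ge L^4nh^\nu$. Therefore
$$\mathbb E\big[\mathbf 1\{Y\ge h\}/\hat G(Y)\mid X\big]\le CL^2nh^\nu\le CV/L^2.\tag{15}$$

For any bounded $\varphi$, we have $\mathbb E^*[\varphi(Y)|X]=\mathbb E[G(Y)\varphi(Y)|X]/\mu(X)$. So (14) and (15) give $\mathbb E^*[W^2|X]\le V$. Also $W\le2Lnh^{\nu-1}\le V/\delta$.

Now let $\varphi$ take values in $[0,1]$ and equal $1$ on $[0,2h]$. By (14), (15) and the Cauchy–Schwarz inequality,
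$$\rho\mu(X)\,\mathbb E^*[W\varphi(Y)|X]=\mathbb E[\psi(Y)\varphi(Y)|X]+O\big(\sqrt{V/(nL)}\big).$$
The expectation on the right differs from $\mathbb E[\varphi(Y)|X]$ by
$$\mathbb P(h\le Y<2h|X)-\mathbb P(Y<h|X)=O(h^{1+b}),$$
because the conditional density is $b$-Hölder in time. Both errors are $o(\delta)$. Taking $\varphi=1$, and then $\varphi(Y)=Z$, proves the remaining parts of (R). □

*Proof of Lemma 3.5.* By clipping, we may assume $u,u'\in[-1,1]$. Put $\Delta=|m_y(u)-m_y(u')|$. By (A3), the differences $F(y',u)-F(y',u')$ for $y'\in\mathcal T_y$ all have the same sign. Each is therefore at most $L\Delta$ in absolute value, and the corresponding cumulative hazards differ by at most $e^ML\Delta$.

Compare $g(y,\cdot)$ with its average over $[y-s,y]$. For dyadic $s\in[h,1/4]$, this gives
$$|g(y,u)-g(y,u')|\le2Ms^b+2e^ML\Delta/s.$$
The number $s_0=(\Delta+\delta)^{1/(1+b)}$ lies in $[h,2]$. So we can choose such an $s$ in $[s_0/8,s_0]$, which proves the lemma. □

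*Proof of Lemma 3.6.* Put $R=\mathbf 1\{T\le y-h\le Y\}$ and $O=h^{-1}\mathbf 1\{Y\le y\}$. The function
$$f^*(x)=\mathbb E^*[O\mid X=x,R=1]=h^{-1}\Big(1-e^{-\int_{y-h}^y\lambda(s|x)ds}\Big)$$
is within $Ch^b$ of $\lambda(y'|x)$ for all $y'\in[y-h,y]$. Moreover $\mathbb E^*[O^2|X,R=1]\le M/h$.

Let $\Gamma_f=R\{(O-f(X))^2-(O-f^*(X))^2\}$. Its mean is $\mathbb E^*[R(f-f^*)^2(X)]$, which lies between $c\|f-f^*\|_2^2$ and $C\|f-f^*\|_2^2$. Also $|\Gamma_f|\le C/h$ and $\mathbb E^*\Gamma_f^2\le(C/h)\mathbb E^*\Gamma_f$.

By Bernstein's inequality and a union bound, with probability at least $1-n^{-4}$, the sample mean of every $\Gamma_f$ differs from $\mathbb E^*\Gamma_f$ by at most
$$\tfrac12\mathbb E^*\Gamma_f+C\log(n|\mathcal F|)/(nh).$$
Since $\hat f_y$ minimizes these sample means, the result follows. □

*Proof of Proposition 3.8.* Let $h$ be dyadic, of order $n^{-1/(\nu-1)}$, and let $\gamma=h^{b/a}$.

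For the upper bound we use the perceptron covering argument of [27]. Let $\Theta_n$ be the set of sums of at most $\gamma^{-2}$ vectors $\pm\gamma X_i$ from the first sample. Start at $\theta_0=0$. If $|\langle\theta-\theta_{i-1},X_i\rangle|>\gamma$, let $\theta_i=\theta_{i-1}\pm\gamma X_i$, with the sign of this inner product. Otherwise let $\theta_i=\theta_{i-1}$.

Each change lowers $\|\theta-\theta_i\|^2$ by at least $\gamma^2$. So there are at most $\gamma^{-2}$ changes, and every $\theta_i$ belongs to $\Theta_n$. Taking the expected number of changes gives
$$\mathbb E^*\min_{\theta'\in\Theta_n}P_X\big(|\langle\theta-\theta',X\rangle|>\gamma\big)\le C/(n\gamma^2).$$

Let $\mathcal F$ consist of the step functions of $\langle\theta',x\rangle$ clipped to $[-1,1]$, with $\theta'\in\Theta_n$, steps of length $\gamma$, and values in $\{0,M/n,\dots,M\}$. Then $\log|\mathcal F|\lesssim\gamma^{-2}$. Applying Lemma 3.6 at all grid times gives
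$$\mathbb E^*\mathcal L^2\lesssim\gamma^{2a}+h^{2b}+(nh\gamma^2)^{-1}\lesssim h^{2b}.$$

For the lower bound, let $X$ be uniform on $d=\lfloor\gamma^{-2}\rfloor$ orthonormal vectors, and let $\theta\in\{0,d^{-1/2}\}^d$. Put
$$g(y,u)=\tfrac12+c_0h^b\min(1,\sqrt d\,u_+)\big(1-|y-\tfrac34|/h\big)_+,$$
with hazard $1/2$ after time $1$. For small $c_0$, these models belong to $\mathcal M(G)$.

Changing one coordinate of $\theta$ affects one covariate value. At that value, the density of $Y$ changes by a factor $1+O(c_0h^b)$ on an interval of length $2h$, and by a factor $1+O(c_0h^{1+b})$ afterwards. The $\chi^2$ divergence between the two observed laws is thus at most $Cc_0^2h^{2b+1}/d\le Cc_0^2/n$. For small $c_0$, Assouad's lemma [23] bounds the maximal $L^1(P_X)$ risk at time $3/4$ from below by $ch^b$. □

*Proof of Lemma 4.3.* Clearly $\|X\|\le1$. Each block of $\theta$ has norm at most $\sqrt{D^3+1}/(D(D+1)\sqrt d)\le d^{-1/2}$, so $\|\theta\|\le1$.

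The sine in (6) vanishes at $1/2$ and at $1$, and $t\ge h$. Hence $g-1/2$ is bounded by $C\epsilon K$, and is Lipschitz with constants $C\epsilon K/h$ in $y$ and $C\epsilon K\sqrt d$ in $u$. Its Hölder constants are therefore at most $C\epsilon Kh^{-b}$ and $C\epsilon Kd^{a/2}$. Both are $O(1/D)$, which proves (A2).

Up to time $1/2$, the cumulative hazard is nondecreasing in $v$. On $[1/2,1]$ it equals
$$\frac y2+2\epsilon hv+\frac{\epsilon h}{2\pi}\Big(1-\cos\frac{2\pi y}h\Big)\cos(2\pi v).$$
The $v$-derivative of the last term is at most $2\epsilon h$ in absolute value. This proves (A3). □

*Proof of Lemma 4.4.* Let $1+\zeta$ be the ratio of the unnormalized densities of $\mathbb P^*$ and $\mathbb P_j^*$. Then $\zeta=0$ outside block $j$, and $|\zeta|\le C\epsilon Kh/t=o(1)$ on it. Hence $\chi^2(\mathbb P^*,\mathbb P_j^*)\le C\,\mathbb E_j^*\zeta^2$. Note also that $(\epsilon Kh)^2/d\le Ch^\nu/D^2$.

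In case (ii), $t=1/2$ and $h^\nu\le1/n$. Thus $\mathbb E_j^*\zeta^2\le C/(nD^2)$.

In case (i), the factor $e^{2\epsilon hv}$ in $P_X$ cancels the survival factor of the ramp. So $\zeta=0$ whenever $Y\ge t$. An observed subject with $Y<t$ also has $T<t$. The event that it lies in block $j$ and has $Y<t$ therefore has $\mathbb P_j^*$-probability at most $CtG(t)/d$. By (5),
$$\mathbb E_j^*\zeta^2\le C\,\frac{(\epsilon Kh)^2}d\,\frac{G(t)}t\le\frac{CL}{nD^2}.$$

In both cases $n\chi^2\to0$, and Pinsker's inequality completes the proof. □

## Conclusion

In the stochastically ordered single functional index model with independent entry, and under the LWE assumption, the integral $\int_h^1dy/G(y)$ determines the best polynomial-time rate for the conditional hazard, up to a factor $n^{o(1)}$. Its effect disappears from the rate if computation is unrestricted or if untruncated curves are available.

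The results are uniform in time but in mean square over the covariate. The estimator returns the hazard and not the index, which need not be identifiable under (A1)–(A3). Adaptation to $a$ and $b$, and entry times that depend on the covariate, are not treated.
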